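# On Detecting Piecewise Regularity of Functions: The Asymptotic Probabilistic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider functions on $[0,1]$ made of finitely many pieces, each an integrated Wiener process. The number of pieces, their regularity degrees (at most a given $r$), the singular points, and the smoothness at these points are all unknown. The degrees are to be found exactly, and the singular points to within $\varepsilon$, from exact and adaptively chosen function values. For a fixed probability of failure $\delta$, we determine the number of values needed up to a factor $1+o(1)$ as $\varepsilon\to0$. It is a sum over the singular points. A discontinuity costs $\log_2(1/\varepsilon)$. A point where only the regularity degree changes costs $\gamma\log_2(1/\varepsilon)$ with $0<\gamma<1$. A jump in a derivative costs $\ln\ln(1/\varepsilon)/\ln\rho$. The constants are given by variational formulas, and $\rho$ has a closed form when the first derivative jumps. For a bounded number of pieces, one algorithm solves the problem with $O(\delta^{-2}\ln^6(2/\delta)+\ln(2/\varepsilon))$ values, and the exponent 2 cannot be lowered.

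## 1 Introduction

How many values of a function are needed to learn where, and to what degree, it is regular? This knowledge decides which quadrature or interpolation rule to use on each part of the domain, and when to stop it. In the worst case no finite number of values suffices. Gao and Wasilkowski [4] therefore posed the question in the probabilistic setting. They showed that if $f$ is a $k$-fold Wiener process on all of $[0,1]$, then equally spaced values reveal $k$ with super exponentially small probability of failure.

They regarded this as a step towards a *general problem*. There $f$ consists of several pieces of different regularity, joined at unknown points with unknown smoothness, and the pieces are to be recovered together with their degrees. They announced that this problem is tractable for a bounded number of pieces. We know of no published proof.

Parts of the problem have been studied. Wasilkowski and Gao [12] locate a singular point adaptively under a Wiener-like measure. Adaptive detection also underlies the integration and approximation algorithms of Plaskota, Wasilkowski and Zhao [9, 10] for pieces of a common smoothness. Jumps of derivatives are located from a fixed grid in [1, 2], and the global degree of a Gaussian process is estimated in [3]. Superlinear convergence from function values alone is known in nonsmooth univariate minimization [7]. The closest lower bound we know is that of Novak, Ritter and Woźniakowski [8], who proved that zero finding has average complexity of order $\log\log(1/\varepsilon)$.

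We determine the complexity of the general problem up to a factor $1+o(1)$, as the error $\varepsilon$ in the singular points tends to zero. It is the sum of one term for each singular point, and there are three kinds of terms.

| Kind | What happens at the point | Number of values |
|---|---|---|
| jump | $f$ is discontinuous | $\log_2(1/\varepsilon)$ |
| seam | the degree changes, and no derivative common to both pieces jumps | $\gamma_s\log_2(1/\varepsilon)$ |
| corner | $f$ is continuous, and such a derivative jumps | $\ln\ln(1/\varepsilon)/\ln\rho$ |

The constant $\gamma_s$ depends only on the smaller degree $s$. It is less than 1 and of order $1/\ln(s+2)$. Thus a pure change of regularity can be located faster than by bisection, but not superlinearly. At a corner, the optimal order $\rho$ depends on both degrees and on which derivative jumps. The lower bounds hold for all randomized algorithms, even those that are told the number of pieces and all degrees. The upper bounds are attained by an algorithm that is told only a bound $r$ on the degrees.

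We also prove tractability for a bounded number of pieces. The super exponential reliability of [4] is lost, however. With $n$ values, the least probability of misidentifying the degrees, in the worst case over these degrees, is $n^{-1/2}$ up to a logarithmic factor.

We assume exact function values and Wiener processes with the standard normalization. We count only evaluations, not arithmetic operations. We have no closed form for $\gamma_s$, nor for $\rho$ when the first derivative is continuous.

## 2 Problem formulation and basic definitions

Fix an integer $r\ge1$. The $k$-fold Wiener process is $W_k(t)=\int_0^t(t-u)^k\,dB(u)/k!$, where $B$ is a Brownian motion. The *$k$-jet* of a function is the vector of its derivatives of orders $0,\dots,k$. The $k$-jet of $W_k$ is a Markov process with nondegenerate Gaussian transitions.

A *structure* is a list of integers $\sigma=(m;k_0,\dots,k_m;s_1,\dots,s_m)$ with
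$$0\le k_i\le r,\qquad -1\le s_i\le\min(k_{i-1},k_i),\qquad s_i<\max(k_{i-1},k_i).$$
It determines a measure $\mathrm{Prob}_\sigma$ as follows. The singular points $z_1<\dots<z_m$ are $m$ independent uniform points of $[0,1]$, put in order. Let $z_0=0$, $z_{m+1}=1$ and $s_0=-1$. Between $z_i$ and $z_{i+1}$,
$$f(x)=\sum_{j=0}^{k_i}\xi_{ij}\frac{(x-z_i)^j}{j!}+W_{k_i}(x-z_i),$$
with an independent Wiener process on each piece. Here $\xi_{ij}=f^{(j)}(z_i-)$ for $j\le s_i$, and the other $\xi_{ij}$ are independent standard normal variables.

The *type* of $z_i$ is $(k,\ell,s)=(k_{i-1},k_i,s_i)$. The point is a *jump* if $s=-1$, a *corner* if $0\le s<\min(k,\ell)$, and a *seam* if $s=\min(k,\ell)$. At a jump or a corner we put $\mu_i=f^{(s+1)}(z_i+)-f^{(s+1)}(z_i-)$.

An algorithm selects evaluation points and stops by measurable, adaptive, possibly randomized rules. It *succeeds* if it returns $\sigma$ and points $\hat z_i$ with $|\hat z_i-z_i|\le\varepsilon$ for all $i$. The complexity $\mathrm{comp}_\sigma(\varepsilon,\delta)$ is the least $n$ for which some algorithm succeeds within $n$ evaluations with probability at least $1-\delta$. In this definition the algorithm may depend on $\sigma$.

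**The constant of a seam.** Let $z$ be uniform on $[0,1]$, let $g(x)=W_s((x-z)_+)$, and put $X=(z,g)$. Let $I_j$ be the dyadic interval of length $2^{-j}$ that contains $z$. Consider deterministic strategies that evaluate $g$ a bounded number of times and find $I_J$ almost surely. Let $N_s(J)$ be the infimum of their expected numbers of evaluations, and define
$$\gamma_s=\inf_{J\ge1}N_s(J)/J .$$
At any adaptively chosen point, $g(x)=0$ is almost surely equivalent to $x\le z$. Hence bisection gives $N_s(J)\le J$.

Let $X_j$ be obtained from $X$ by stretching $I_j$ onto $[0,1]$ and multiplying $g$ by $2^{j(s+1/2)}$. It has the same law as $X$. Strategies can therefore be concatenated, and
$$N_s(pJ)\le pN_s(J).\tag{1}$$

**The constant of a corner.** A *state* is a pair of lists $a_1\ge\dots\ge a_{k+1}\ge0$ and $b_1\ge\dots\ge b_{\ell+1}\ge0$. For $p,q\ge0$ with $p+q\le s$, assign lengths to lattice edges by
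$$\begin{aligned}(p,q)\to(p+1,q):&\quad a_{q+1}+\dots+a_{k-p}+\tfrac12a_{k-p+1},\\ (p,q)\to(p,q+1):&\quad b_{p+1}+\dots+b_{\ell-q}+\tfrac12b_{\ell-q+1}.\end{aligned}$$
Let $\Phi_j$ be the least length of a path with $j$ edges starting at $(0,0)$, and put
$$\Pi(a,b)=\Phi_{s+1}-\Phi_s .$$
This function is Lipschitz and positively homogeneous.

A *design* starts from two lists of zeros. Step $t$ inserts a number $\nu_t$ into one list and then deletes the smallest entry of that list. Let $\Pi_t^*$ be the maximum of 1 and the values of $\Pi$ reached up to step $t$. The design is *admissible* if $0<\nu_t<\Pi^*_{t-1}$ for every $t$. Define
$$V(n)=\sup_{\text{admissible designs}}\Pi_n^*,\qquad \rho=\rho(k,\ell,s)=\limsup_{n\to\infty}V(n)^{1/n}.$$
Since $\Pi$ is at most a constant times the largest entry, $\rho<\infty$. Filling both lists with $\nu$ gives $\Pi=(\min(k,\ell)-s+\frac12)\nu\ge\frac32\nu$, so $\rho>1$.

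Finally, put $n_\sigma(\varepsilon)=\sum_{i=1}^m n_i(\varepsilon)$, where
$$n_i(\varepsilon)=\begin{cases}\log_2(1/\varepsilon)&\text{if $z_i$ is a jump},\\ \gamma_{s_i}\log_2(1/\varepsilon)&\text{if $z_i$ is a seam},\\ \ln\ln(1/\varepsilon)/\ln\rho(k_{i-1},k_i,s_i)&\text{if $z_i$ is a corner}.\end{cases}$$

**Remark 1** A measure for the general problem is only sketched in [4]. We have completed it by adding the polynomials, which produce the prescribed smoothness at the singular points. We put no weights on the structures, since our algorithm treats each of them without knowing it.

**Remark 2** An entry $\nu$ stands for a sample at distance $e^{-\nu}$ from the corner, and $e^{-\Pi}$ will turn out to be the accuracy to which the samples determine the corner. Admissibility says that one cannot aim better than one knows. Small violations are harmless. For $0<\eta<1/2$,
$$0\le\nu_t\le\Pi^*_{t-1}+\eta\quad(t\le n)\qquad\Longrightarrow\qquad\Pi_n^*\le V(n)+C_n\eta .\tag{2}$$
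Indeed, move each $\nu_t$ in turn to the nearest point of $[\eta,\Pi^*_{t-1}-\eta]$, with $\Pi^*_{t-1}$ computed from the entries already moved. The new design is admissible, and by the Lipschitz property all changes are $O(\eta)$.

## 3 An algorithm

The algorithm uses $r$, $\varepsilon$ and a mesh $h=2^{-j_0}\le1/2$. Put $\Lambda=\ln(1/h)$ and $\omega(t)=\sqrt t\,\ln(1/t)$. Let $H$ be the least power of two with $H\ge4(r+1)h$. We write $\Delta_u^jf(y)$ for the $j$th forward difference with step $u$, and call $[y,y+ju]$ its *stencil*.

A piecewise regular function is *tame* if $|\mu_i|\ge\Lambda^3\sqrt h$ at every jump and corner, and on each piece
$$|f^{(j)}|\le\Lambda,\qquad |f^{(j)}(x)-f^{(j)}(y)|\le\omega(|x-y|)\qquad(j\le k_i,\ |x-y|\le\sqrt h).$$

**Finding the structure.** Evaluate $f$ at all multiples of $h$, and divide $[0,1)$ into half-open blocks of length $H$. The *level* of a block is the largest $e\in\frac12\mathbb Z$ such that $|\Delta_h^{r+1}f|\le\Lambda^2h^e$ for all grid stencils in $[0,1]$ that start in the block. Mark the common endpoint of any two adjacent blocks of different levels.

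Report one singular point for each mark $x$ that has no other mark in $[x-2H,x)$. Its *bracket* is $[x-2H,x+2H]$. If $e_1,\dots,e_6$ are the levels of the blocks of $U=[x-3H,x+3H]$, its type is
$$k=e_1-\tfrac12,\qquad \ell=e_6-\tfrac12,\qquad s=\lceil\min_j e_j\rceil-1 .$$
If there are no marks, report one piece, of degree equal to the common level minus $\frac12$.

**Halving steps.** Each of the following steps reduces a bracket by at least half.

- At a jump, evaluate $f$ at the midpoint. The midpoint replaces the endpoint whose value is nearer to its own.
- At a corner with a bracket of length $w$, use the mesh $u=wh/(4H)$. Among the stencils of this mesh that meet the bracket, select one with the largest $|\Delta_u^{r+1}f|$ as the new bracket.
- At a seam, *test* a point $y\in2^{-j}\mathbb Z$, $j\ge j_0$, by assigning it to the smoother piece exactly when $|\Delta_u^{s+1}f(y)|\le u^{s+3/4}$ for $u=2^{-8j}$. First test the grid points of the bracket, which gives a dyadic bracket of length $h$. After that, test midpoints.

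The *basic algorithm* repeats these steps until all brackets have length at most $\varepsilon$. The *accelerated algorithm* has a further parameter $\theta>0$. It treats jumps in the same way, and seams and corners as follows.

**Acceleration at a seam.** We prove below that $\gamma_s>0$. By (1), there are then $J$ and a strategy $S$ for finding $I_J$ whose expected cost plus $3(s+2)$ is at most $(1+\theta/2)\gamma_sJ$.

Suppose the smoother piece is on the left; otherwise reflect. Start from the dyadic bracket of length $h$. Given the bracket $[y,y+u]$, let $P$ be the polynomial of degree at most $s$ that interpolates $f$ at $y,y-u,\dots,y-su$. Apply $S$ to
$$\tilde g(x)=u^{-s-1/2}(f-P)(y+ux),$$
replacing values of modulus at most $u^{1/4}$ by zero. Test the endpoints of the interval that $S$ proposes. If it is wrong, make $J$ halving steps instead. Repeat such rounds until $u\le\varepsilon$.

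**Acceleration at a corner.** Fix an admissible design with distinct entries $\nu_1,\dots,\nu_n$ and a number $\kappa\in(1,\Pi_n^*)$ such that $n/\ln\kappa\le(1+\theta/2)/\ln\rho$. Put $\lambda=\sqrt{\ln\ln(1/\varepsilon)}$, and halve until the bracket has length at most $e^{-\lambda}$.

A point $\zeta$ of this bracket is a *candidate* if some tame function on $U$, with a single corner of type $(k,\ell,s)$ at $\zeta$, agrees with all values computed in $U$. Let $\hat z$ be the least candidate, updated after each evaluation. In one round, for $t=1,\dots,n$, evaluate $f$ at $\hat z-e^{-\lambda\nu_t}$ if $\nu_t$ enters the list $a$, and at $\hat z+e^{-\lambda\nu_t}$ if it enters $b$. Then replace $\lambda$ by $\kappa\lambda$. Repeat until $e^{-\lambda}\le\varepsilon$, and return $\hat z$.

If an instruction cannot be carried out, the algorithm stops and fails.

## 4 Estimating the complexity

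Below, $c$ and $C$ denote positive constants that may change from line to line.

### 4.1 Estimating the probability of failure

**Proposition 1** *There is an event $\Omega_h$ with $\mathrm{Prob}_\sigma(\Omega_h)\ge1-C\sqrt h\,\Lambda^3$, where $C=C(r,m)$, on which $f$ is tame, the reported structure is $\sigma$, each $U$ contains exactly one singular point, and all brackets produced by the first stage and by halving steps are correct, as are all tests.*

*Proof:* By enlarging $C$ we may assume that $h$ is small. Let $\Omega_h$ be the intersection of four events.

(a) All pieces are longer than $\sqrt h$. This fails with probability $O(\sqrt h)$.

(b) $f$ is tame. Each $\mu_i$ has density at most 1, so the condition on $\mu_i$ fails with probability $O(\sqrt h\Lambda^3)$. The other conditions fail with probability $O(h)$. This follows from Gaussian tail bounds and from the standard estimate
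$$\mathrm{Prob}\Big(\sup_{|x-y|\le t}|B(x)-B(y)|>v\sqrt t\Big)\le Ct^{-1}e^{-cv^2},$$
summed over dyadic $t$ with $v=c\ln(1/t)$.

(c) Every block that lies in a piece of degree $k$ contains a stencil with $|\Delta_h^{r+1}f|>\Lambda^2h^{k+1}$. Such a difference is a Wiener integral over its stencil, with variance $ch^{2k+1}$. A block contains four nonoverlapping stencils. Hence (c) fails with probability at most $h^{-1}(C\Lambda^2\sqrt h)^4=O(\sqrt h)$.

(d) For all $j\ge j_0$ and $y\in2^{-j}\mathbb Z\cap[0,1)$, with $u=2^{-8j}$, the interval $[y,y+(r+1)u]$ lies in one piece, and $|\Delta_u^{k+1}f(y)|>u^{k+3/4}$ for the degree $k$ of that piece. This fails with probability at most $\sum_{j\ge j_0}C2^j2^{-2j}=O(h)$.

Assume that $\Omega_h$ occurs, and let $u\le h$. Inside a piece of degree $k$ we have $|\Delta_u^{r+1}f|\le Cu^k\omega(u)$. So a block whose stencils lie in that piece has level $k+\frac12$. Near a seam, $f\in C^s$ and the same bound holds with $k=s$, so all levels there are at least $s+\frac12$.

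Near a jump or corner $z$, subtracting $\mu(x-z)_+^{s+1}/(s+1)!$ from $f$ leaves a function in $C^{s+1}$. Hence
$$\Delta_u^{r+1}f=\frac{\mu}{(s+1)!}\,\Delta_u^{r+1}(\cdot-z)_+^{s+1}+O(u^{s+1}\omega(u)).\tag{3}$$
The difference on the right is $O(u^{s+1})$, and it vanishes if the stencil misses $z$. Let $v_1,v_2$ be the values of $(\cdot-z)_+^{s+1}$ at the first two nodes to the right of $z$. The stencils ending at these nodes give $v_1$ and $v_2-(r+1)v_1$. Since $v_2\ge u^{s+1}$, one of them has modulus at least $u^{s+1}/(r+2)$. Also $\Lambda^2\omega(h)\le|\mu|\le2\Lambda$. Therefore (3) shows that the least level near $z$ is $s+1$, and that the halving step at a corner selects a stencil containing $z$.

A singular point affects only its own block and the preceding one. The levels of these two blocks and their two neighbors are not all equal. So the point creates at least one mark, and its marks lie within $2H$ of each other. The set $U$ of its first mark contains all four blocks, and the outer blocks of $U$ are unaffected. Thus the type and the bracket are correct.

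At a jump, $f$ varies by at most $\omega(4H)<|\mu|/3$ on each side of $z$ in the bracket, so halving is correct. At a seam, a test is correct on the rougher side by (d). On the smoother side it is correct because $|\Delta_u^{s+1}f|\le\Lambda u^{s+1}\le u^{s+3/4}$. □

The power of $h$ cannot be improved, even by adaption. Let $\sigma_0=(0;0)$ and $\sigma_1=(1;0,0;-1)$ be the structures of a Wiener path without and with a jump.

**Proposition 2** *Fix an algorithm, and let $A$ be the event that it reports $\sigma_0$ after at most $n\ge1$ evaluations. If $\mathrm{Prob}_{\sigma_0}(A)\ge1/2$, then $\mathrm{Prob}_{\sigma_1}(A)\ge c/\sqrt n$ with an absolute $c>0$.*

*Proof:* Under $\sigma_0$, let $z$ be an independent uniform point. In both models, append $z$ and $f(z)$ to the data. Let $t$ be the distance from $z$ to the nearest evaluation point on its left, or $t=1+z$ if there is none.

Both densities of the data are products of Gaussian transition densities, and they differ only in the factor leading to $f(z)$. This factor has variance $t$ under $\sigma_0$ and is standard normal under $\sigma_1$. The likelihood ratio is thus at least $\sqrt t\,e^{-f(z)^2/2}$. Under $\sigma_0$, the events $A\cap\{t<1/(8n)\}$ and $\{|f(z)|>4\}$ each have probability at most $1/8$. Hence $\mathrm{Prob}_{\sigma_1}(A)\ge\frac14e^{-8}(8n)^{-1/2}$. □

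### 4.2 Reduction to one singular point

Fix a dyadic interval $I=[\alpha,\beta]$ and a type $(k,\ell,s)$. A *local strategy* receives, free of charge, the $k$-jet of $f$ at $\alpha$ and its $\ell$-jet at $\beta$. It then evaluates $f$ inside $I$.

We define a reference law $Q$, under which $z$ is uniform on $I$. Let $G^-$ be $W_k(\cdot-\alpha)$ plus a polynomial of degree $k$ with standard normal coefficients. Define $G^+$ likewise with $\ell$. All these ingredients are independent.

- For a jump, $f=G^-$ to the left of $z$ and $f=G^+$ to the right.
- For a seam with $\ell=s$, $f=G^-+W_s((\cdot-z)_+)$. If $k=s$, take the mirror image.
- For a corner, the increments of $f^{(k)}$ to the left of $z$ and of $f^{(\ell)}$ to the right are independent and Brownian. The *free derivatives* at $z$ are independent standard normal variables. These are the common derivatives of orders up to $s$, and the remaining one-sided derivatives of orders up to $k$ and $\ell$.

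**Lemma 1** *Condition $\mathrm{Prob}_\sigma$ on the event that $z_i$ is the only singular point in $I$. Then the law of $(z_i,f|_I)$ is equivalent to $Q$. Moreover, the evaluations that an algorithm makes inside $I$, together with its output $\hat z_i$, can be simulated by a randomized local strategy.*

*Proof:* The function $f|_I$ is determined by $z$, the two Brownian motions, and the free derivatives. Call a law *regular* if $z$ is uniform, the Brownian motions are independent given $z$, and the free derivatives have a positive density given all of these. Any two regular laws are equivalent, and reflection preserves regularity.

The conditional law is regular. Indeed, the jet at $\alpha$ has a positive density and is carried to $z$ by an invertible affine map, and the other free derivatives are new normal variables. For jumps and corners $Q$ is regular as well. For a seam we obtain a regular law if, to the right of $z$, we replace $G^-$ by its Taylor polynomial of degree $s$ at $z$. Since $G^-\in C^{s+1}$, this is a Cameron–Martin shift of $W_s$, and so it preserves equivalence.

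Under the conditioning, $z_i$ is independent of the other singular points. By the Markov property, $f$ outside $I$ is independent of $(z_i,f|_I)$ given the two jets. A local strategy can therefore generate it at random. □

We call $n(\varepsilon)$ a *local lower bound* if, for every $I$ and $\theta>0$, the $Q$-probability of locating $z$ to within $\varepsilon$ with at most $(1-\theta)n(\varepsilon)$ evaluations tends to zero, uniformly over local strategies. It suffices to check this for deterministic strategies.

**Proposition 3** *For a jump, $\log_2(1/\varepsilon)$ is a local lower bound.*

*Proof:* Given $G^\pm$, each evaluation has two possible outcomes. With at most $n$ evaluations there are at most $2^n$ outputs, so the probability of success is at most $2^{n+1}\varepsilon/|I|$. □

### 4.3 Seams

**Proposition 4**

(i) *We have $\gamma_s<1$ and $c/\ln(s+2)\le\gamma_s\le C/\ln(s+2)$, with absolute constants.*

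(ii) *For a seam, $\gamma_s\log_2(1/\varepsilon)$ is a local lower bound.*

(iii) *For fixed $h$ and $\theta$, the probability that $\Omega_h$ occurs and the accelerated algorithm spends more than $(1+\frac34\theta)\gamma_s\log_2(1/\varepsilon)$ evaluations on a given seam tends to zero.*

We work with the model $X=(z,g)$ of Section 2. The sequence $(X_j)$ is stationary. Moreover, $X_j$ depends only on the binary digits of $z$ after the $j$th and on the Brownian motion on $[0,2^{-j}]$. These two sources are independent, and their tails are trivial by the zero-one laws of Kolmogorov and Blumenthal. Hence $(X_{pJ})_{p\ge0}$ is ergodic for every $J$.

Let $Y$ be the $s$-jet of $g$ at 1, and let $Y_j$ be the corresponding jet for $X_j$. An *informed* strategy is given $Y$ and evaluates $g$ indefinitely. For a fixed $J$, let $M$ be the number of its evaluations before the first one in the interior of $I_J$, truncated at $J^2$. Let $\phi(Y)$ be the essential infimum of $E(M\mid Y)$ over informed strategies. One may switch between strategies according to $Y$, so $E\phi(Y)=\inf EM$.

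The next lemma shows that knowing $Y$, which summarizes all coarser scales, is worth little.

**Lemma 2** *We have $E\phi(Y)\ge\gamma_sJ-C_s\sqrt J$. If $2^J\ge90(s+1)^2$, then also $E\phi(Y)\ge1/2$.*

*Proof:* Take an informed strategy. For the first claim we may assume $EM\le J$. Run the strategy for at most $J^2$ steps, pausing after every $\lceil\sqrt J\rceil$ steps and at the end. At a pause, take its rightmost point with $g=0$ and its leftmost point with $g\ne0$. Evaluate $g$ at the ends of the dyadic intervals of length $2^{-J}$ that contain them. If any of its points is interior to $I_J$, then so is one of these two, and we have found $I_J$.

If this never happens, use bisection. That case has probability at most $EM/J^2\le1/J$. The whole procedure finds $I_J$, has bounded cost, and has expected cost at most $EM+C\sqrt J$.

Now replace $Y$ by the vector $Y^u$ of backward difference quotients formed from $g(1),g(1-u),\dots,g(1-su)$. The procedure still finds $I_J$. Given $z<1-\eta$ and $g|_{[0,1-\eta]}$, the law of $Y^u$ is Gaussian. As $u\to0$ it converges to the nondegenerate Gaussian law of $Y$, and hence it converges in total variation. The probability that $z\ge1-\eta$, or that the original run uses a point of $(1-\eta,1)$, tends to zero with $\eta$. The value $g(1)$ is a coordinate of both $Y$ and $Y^u$. So the expected cost converges as $u\to0$, and
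$$\gamma_sJ\le N_s(J)\le EM+C\sqrt J+s+1 .$$

For the second claim, let $p_t$ be the density of $Y$ given $1-z=t$, that is, the density of the jet of $W_s$ at $t$. Its covariance matrix increases with $t$, and its determinant is proportional to $t^K$ with $K=(s+1)^2$. Thus $p_{t'}\ge(t/t')^{K/2}p_t$ for $t'\ge t$. Averaging over $t\le t'\le t+1/(2K)$ gives
$$p_t\le2eK\int_0^2p_{t'}\,dt'\qquad(1/4\le t\le1).$$
The first point of the strategy depends only on $Y$. It therefore lies within $2^{-J}$ of $z$ with probability at most $\frac14+8eK2^{-J}\le\frac12$. Otherwise $M\ge1$. □

*Proof of Proposition 4:* Take an informed strategy. Let $M_p$ count its evaluations interior to $I_{pJ}$ that precede the first one interior to $I_{(p+1)J}$. Truncate the count at $J^2$, and put $M_p=J^2$ if there is no such first evaluation.

Let $\mathcal F_j$ be generated by $I_j$, $Y_j$ and the values of $g$ outside the interior of $I_j$. These $\sigma$-fields increase, and $M_p$ is $\mathcal F_{(p+1)J}$-measurable. Also, $\mathcal F_j$ is generated by $Y_j$ together with data independent of $X_j$, namely $I_j$ and the Brownian increments to its right. With those data fixed, the evaluations inside $I_j$ form an informed strategy for $X_j$. Hence
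$$E(M_p\mid\mathcal F_{pJ})\ge\phi(Y_{pJ}).\tag{4}$$
Different $M_p$ count different evaluations. So if evaluation number $T+1$ is interior to $I_{qJ}$, then $T\ge\sum_{p<q}M_p$.

(i) Let $J$ be least with $2^J\ge90(s+1)^2$. A strategy that has found $I_{qJ}$ can next evaluate $g$ at its midpoint. Thus (1), (4) and Lemma 2 give $q/2\le N_s(qJ)\le JN_s(q)$ for all $q$, whence $\gamma_s\ge1/(2J)$.

For the upper bound, write $g(1)=c_st^{s+1/2}\xi$, with $t=1-z$ and $\xi$ standard normal. The estimate $\hat t=\min\{1,|g(1)/c_s|^{1/(s+1/2)}\}$ satisfies $|\hat t-t|\le|\ln|\xi||/(s+\frac12)$. Take $J=\lceil\log_2(s+2)\rceil$, and walk from $1-\hat t$ towards $z$ along the grid $2^{-J}\mathbb Z$. The expected cost is bounded by an absolute constant, so $\gamma_s\le C/J$.

To prove $\gamma_s<1$, we improve bisection for $J=3$ on the event $A=\{0<|g(\frac12)|<\eta\}$. On $A$, evaluate $g$ at $\frac38,\frac14,\frac18$ in this order until $I_3$ is known. With $t=\frac12-z$, the expected cost is
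$$3-\mathrm{Prob}(A,\ t<\tfrac18)+\mathrm{Prob}(A,\ t>\tfrac14).$$
As $\eta\to0$, $\eta^{-1}\mathrm{Prob}(A\mid t)$ increases to a constant multiple of $t^{-s-1/2}$ for $t>0$. Since $\int_0^{1/8}t^{-s-1/2}dt>\int_{1/4}^{1/2}t^{-s-1/2}dt$, the expected cost is less than 3 for small $\eta$.

(ii) Given $G^-$, and after rescaling, a local strategy is an informed strategy. Treat its output as one more evaluation. Let $q=\lfloor(1-\theta/2)\log_2(1/\varepsilon)/J\rfloor$. An output within $\varepsilon$ of $z$ is interior to $I_{qJ}$, except on an event of probability at most $2\varepsilon2^{qJ}\to0$.

The sum of the martingale differences $M_p-E(M_p\mid\mathcal F_{pJ})$ over $p<q$ has variance at most $qJ^4$. By (4) and the ergodic theorem,
$$\sum_{p<q}M_p\ge q\,(E\phi(Y)-o(1))$$
with probability tending to 1, uniformly over strategies. For large fixed $J$, Lemma 2 makes this greater than $(1-\theta)\gamma_s\log_2(1/\varepsilon)$.

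(iii) On $\Omega_h$ the tests are correct, so every round starts from a correct bracket. We may therefore estimate the cost of rounds started from the correct brackets. With probability as close to 1 as we wish, the seam is alone in its dyadic interval of a fixed small length. By Lemma 1 we may work under $Q$, disregarding finitely many initial rounds.

Write $X_j=(z,g)$ for the rescaled model in the round with $u=2^{-j}$. Then $\tilde g=g+\psi$, where $\psi$ is the rescaled interpolation error of $G^-$. It is independent of $W_s$, and
$$\|\psi\|_{C^{s+1}[0,1]}\le C\sqrt u\,\|(G^-)^{(s+1)}\|_\infty .$$

Call a run of $S$ *safe* if it uses no point of $(z,z+\eta)$ and all values it reads to the right of $z$ have modulus greater than $\eta$. The run on $g$ is safe with probability tending to 1 as $\eta\to0$. Fix $\eta$ and a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\eta,\infty)$. Put $g^*=g+\psi\,\chi(\cdot-z)$.

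As $j\to\infty$, $\|g^*-g\|_\infty\to0$ in probability. By the Cameron–Martin theorem, the law of $(z,g^*)$ also tends to that of $(z,g)$ in total variation. The cost, the output and the safety of a run form a measurable function of $(z,g)$ with finitely many values. By Lusin's theorem, this function is continuous on a compact set of nearly full measure. Hence it takes the same value at $(z,g)$ and $(z,g^*)$ with probability tending to 1.

If the run on $g^*$ is safe and $\|\psi\|_\infty\le u^{1/4}<\eta$, the algorithm performs exactly that run. Since $\eta$ is arbitrary, with probability tending to 1 a round costs at most $3(s+2)$ plus the cost of $S$ on $X_j$. All rounds have bounded cost, so the exceptional ones contribute $o(\log(1/\varepsilon))$ in expectation. The ergodic theorem and the choice of $S$ complete the proof. □

### 4.4 Corners

**Proposition 5**

(i) *For fixed $h$ and $\theta$ and all small $\varepsilon$, on $\Omega_h$ the accelerated algorithm locates a corner to within $\varepsilon$ with at most $(1+\frac34\theta)\ln\ln(1/\varepsilon)/\ln\rho$ evaluations.*

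(ii) *For a corner, $\ln\ln(1/\varepsilon)/\ln\rho$ is a local lower bound.*

(iii) *Let $\rho_k$ be the positive root of $x^{k+1}=x^k+\dots+x+\frac12$. Then*
$$\frac1{\ln\rho(k,\ell,0)}=\frac1{\ln\rho_k}+\frac1{\ln\rho_\ell}.$$

The equation for $\rho_k$ is a half-integer analogue of Traub's equation for the order of interpolatory iterations [11]. For $s\ge1$ the two sides no longer separate, because samples on one side constrain the other through the common derivatives. Two lemmas describe this coupling.

Consider $k+1$ points to the left of $z$ at distances $0<d_1^-\le\dots\le d_{k+1}^-\le1$, and $\ell+1$ points to the right at distances $0<d_1^+\le\dots\le d^+_{\ell+1}\le1$. Their state is $a_i=\ln(1/d_i^-)$, $b_i=\ln(1/d_i^+)$. Put $d=\min(d_1^-,d_1^+)$. With $z$ as the origin, define for $0\le p\le s$
$$P_p^-(x)=\sqrt{d^-_{k-p+1}}\;x^p\prod_{i=1}^{k-p}(d_i^-+x),\qquad P_p^+(x)=\sqrt{d^+_{\ell-p+1}}\,(-x)^p\prod_{i=1}^{\ell-p}(d_i^+-x).$$
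Let $[\varphi]_z\in\mathbb R^{s+1}$ denote the Taylor coefficients of $\varphi$ at $z$ of orders $0,\dots,s$. Let $A=(A^-\ A^+)$ be the matrix with columns $[P_p^-]_z$ and $[P_p^+]_z$, and put
$$\|v\|_*=\min\{\|y\|_2: Ay=v\}.$$
In both lemmas the constants depend only on $r$.

**Lemma 3**

(i) *Suppose the points are distinct. Let $\psi^-\in C^k$ vanish at the left points, and let its $k$th derivative have oscillation at most $K\sqrt{d_i^-}$ on $[z-d_i^-,z]$ for each $i$. Let $\psi^+\in C^\ell$ satisfy the same conditions on the right. Then $\|[\psi^+]_z-[\psi^-]_z\|_*\le CK$.*

(ii) *Every $v$ equals $[\psi^-]_z-[\psi^+]_z$ for some smooth functions $\psi^\pm$ on the two sides of $z$ with the following properties. Each vanishes at the points on its side, and vanishes identically beyond half the largest distance on that side. Their Sobolev norms, in $H^{k+1}$ and $H^{\ell+1}$ respectively, are at most $C\|v\|_*$.*

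*Proof:* We treat the left side and omit the superscript.

(i) Start with $\psi_0=\psi$. Suppose that $\psi_p$ differs from $\psi$ by a polynomial of degree at most $k$, has a $p$-fold zero at 0, and vanishes at $-d_1,\dots,-d_{k-p+1}$. By Rolle's theorem, $|\psi_p^{(k)}|\le K\sqrt{d_{k-p+1}}$ on $[-d_{k-p+1},0]$.

Interpolate $\psi_p$ at $-d_1,\dots,-d_{k-p}$, and at 0 with multiplicity $p+1$. The interpolant has the form $y_pP_p$. Its leading coefficient is a $k$th divided difference, so $|y_p|\le K$. Put $\psi_{p+1}=\psi_p-y_pP_p$. After the step $p=s$ we have $[\psi]_z=\sum_py_p[P_p]_z$.

(ii) Replace $P_p$ by $P_p(x)\chi(|x|/d_{k-p+1})$, where $\chi$ is smooth, equals 1 near 0, and vanishes on $[\frac12,\infty)$. This function vanishes at all the left points. Its $j$th derivative is $O(d_{k-p+1}^{\,k-j+1/2})$, and its support has length at most $d_{k-p+1}$. So its $H^{k+1}$ norm is bounded. Now take linear combinations. □

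**Lemma 4** *Let $u_0,\dots,u_s$ be the unit vectors of $\mathbb R^{s+1}$. Then*
$$\|u_s\|_*\ge ce^{\Pi},\qquad \|u_j\|_*\le Cd^{\,j-s}e^{\Pi}\quad(0\le j\le s).$$

*Proof:* For a set $T$ of rows of $A$, let $D(T)$ be the square root of their Gram determinant. By the Cauchy–Binet formula, it is comparable to the largest modulus of a maximal minor of these rows. Put $T_j=\{0,\dots,j-1\}$. Since $\|v\|_*^2=v^T(AA^T)^{-1}v$, Cramer's rule gives
$$\|u_j\|_*=D(T_{s+1}\setminus\{j\})/D(T_{s+1}).\tag{5}$$

We first estimate the minors of $A^-$. Consider lattice paths with steps $(x,y)\to(x-1,y)$ of weight 1 and $(x,y)\to(x-1,y+1)$ of weight $d_x^-$. The entry $A^-_{jp}$ is $\sqrt{d^-_{k-p+1}}$ times the total weight of the paths from $(k-p,0)$ to $(0,k-j)$. By the Lindström–Gessel–Viennot lemma [5, 6], a minor of such a matrix is the sum of the weights of the vertex-disjoint families of paths joining the chosen sources and sinks, each with the sign of its matching. Here disjoint paths preserve their order, so every sign is positive.

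Take the rows $T=\{j_0<j_1<\dots\}$. The path ending at $(0,k-j_p)$ starts at an abscissa at most $k-p$ and has $k-j_p$ diagonal steps. As the $d_i^-$ are nondecreasing, the weight of a family is at most
$$w^-(T)=\prod_p\Big(d^-_{j_p-p+1}\cdots d^-_{k-p}\sqrt{d^-_{k-p+1}}\Big).$$
Equality holds when the $p$th path starts at $(k-p,0)$ and makes its diagonal steps first, and these paths are disjoint. So the largest minor of $A^-$ with rows $T$ is comparable to $w^-(T)$. The same holds for $A^+$, with an analogous $w^+(T)$, except that its minors carry the sign $(-1)^{\sum_{j\in T}j}$.

Let $w(T)$ be the maximum of $w^-(T^-)w^+(T^+)$ over partitions $T=T^-\cup T^+$. Laplace expansion along the columns of $A^-$ gives $D(T)\le Cw(T)$. If $T=T_j$, the Laplace sign of a term is $(-1)^{\sum_{i\in T^-}i}$ up to a fixed factor. Its product with the sign of the minor of $A^+$ is then the same for all terms. There is no cancellation, and $D(T_j)\ge cw(T_j)$.

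A partition of $T_j$ corresponds to a lattice path as in Section 2, in which step $i$ increases $p$ if $i\in T^-$ and increases $q$ otherwise. Comparing weights with edge lengths, we get $w(T_j)=e^{-\Phi_j}$. With (5), this proves both claims for $j=s$.

For $j<s$, take a partition of $T_{s+1}\setminus\{j\}$ and lower each element greater than $j$ by one. We obtain a partition of $T_s$ whose weight has $s-j$ additional factors, each at least $d$. Hence $w(T_{s+1}\setminus\{j\})\le d^{\,j-s}w(T_s)$. □

*Proof of Proposition 5:* (i) In this part the constants may depend on $h$ and the design, and $o(1)$ refers to $\lambda\to\infty$. On $\Omega_h$ the true corner $z$ is always a candidate. Suppose that a round starts with all candidates within $e^{-\lambda}$ of $z$. We claim that after its step $t$, all candidates are within $\exp(-\lambda(\Pi_t^*-o(1)))$ of $z$.

Assume this up to step $t-1$. By admissibility, for each $i\le t$ the $i$th point lies on the intended side of $z$, at distance $(1+o(1))e^{-\lambda\nu_i}$. Add the first $k+1$ and the last $\ell+1$ grid points of $U$, and keep the nearest $k+1$ points on the left and $\ell+1$ on the right. Their state is $\lambda$ times the state of the design, plus $O(1)$. By admissibility again, any candidate $\zeta$ has $\tau=|\zeta-z|=o(d)$.

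Take a tame function that makes $\zeta$ a candidate. Extend its two pieces past $\zeta$ by their Taylor polynomials of degrees $k$ and $\ell$, and call the extensions $\tilde f^\pm$. The functions $\psi^\pm=\tilde f^\pm-f$, on the two sides of $z$, satisfy the assumptions of Lemma 3(i) with $K=2\ln(1/d)=O(\lambda)$. Since $f\in C^s$, the vector $v=[\tilde f^+-\tilde f^-]_z$ has $\|v\|_*\le C\lambda$.

On the other hand, $\tilde f^+-\tilde f^-$ has a zero of order $s+1$ at $\zeta$. By tameness, $|v_s|\ge c\tau$ and $|v_j|\le C\tau^{s+1-j}$. Lemma 4 and $\tau=o(d)$ give $\|v\|_*\ge c\tau e^\Pi$. Hence $\tau\le C\lambda e^{-\Pi}$. As the set of candidates only shrinks, the claim follows.

For small $\varepsilon$, every round therefore ends with all candidates within $e^{-\kappa\lambda}$ of $z$. The total cost is at most $n\ln\ln(1/\varepsilon)/\ln\kappa+O(\sqrt{\ln\ln(1/\varepsilon)})$, which proves (i).

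(ii) Put $n=\lceil\ln\ln(1/\varepsilon)/\ln\rho\rceil$. Take a deterministic local strategy, which we may assume never repeats a point. Its data after $t\le n$ evaluations, including the free jets, form a vector $y\in\mathbb R^N$ with $N=t+k+\ell+2\le2n$ for small $\varepsilon$. The vector $y$ determines the points used and the next point $x(y)$.

For fixed $y$ and $z$, form the state of the nearest points, counting $\alpha$ with multiplicity $k+1$ and $\beta$ with multiplicity $\ell+1$. Put
$$R(z)=\min(d,e^{-\Pi}).$$
Moving $z$ by at most $d/2$ changes $d$, $e^{-\Pi}$ and $R$ by bounded factors.

*Step 1: nearby corners give nearly the same covariance.* Given $z$, the law $Q$ is Gaussian. Its Cameron–Martin norm is
$$\|\varphi\|_z^2=\sum(\text{free derivatives at }z)^2+\int_\alpha^z(\varphi^{(k+1)})^2+\int_z^\beta(\varphi^{(\ell+1)})^2 .$$
Let $\tau=|z'-z|\le n^{-6}R(z)$, and take $\varphi$ with $\|\varphi\|_z\le1$. Extend its pieces past $z$ by Taylor polynomials, obtaining $\varphi^\pm$. The vector $v=[\varphi^+-\varphi^-]_{z'}$ has $|v_j|\le C\tau^{s+1-j}$. By Lemma 4 at $z'$, $\|v\|_*\le C\tau e^\Pi$.

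Take $\psi^\pm$ from Lemma 3(ii) at $z'$. Let $\tilde\varphi=\varphi^-+\psi^-$ to the left of $z'$, and $\tilde\varphi=\varphi^++\psi^+$ to the right. This function belongs to $C^s$ and has the same data as $\varphi$. Moving from $z$ to $z'$ does not increase the two integrals for $\varphi^\pm$, and it changes the free derivatives by $O(\sqrt\tau)$. So
$$\|\tilde\varphi\|_{z'}\le1+C\sqrt\tau+C\tau e^\Pi\le1+Cn^{-3}.$$

The same argument applies with $z$ and $z'$ exchanged. The standard deviation of a linear functional is its supremum over the Cameron–Martin unit ball. Therefore the covariance matrices of the $N$ functionals selected along $y$ satisfy
$$(1+Cn^{-3})^{-1}\Gamma_z\le\Gamma_{z'}\le(1+Cn^{-3})\Gamma_z .\tag{6}$$

*Step 2: no strategy aims much better than $R$.* Multiplying the successive conditional densities shows that the density $p_z(y)$ of the adaptive data is the centered Gaussian density with covariance $\Gamma_z$, evaluated at $y$. The form $y^T\Gamma_z^{-1}y$ is the sum of the squares of $N$ normalized prediction errors, so its mean is $N$. It exceeds $n^3$ with probability at most $2n^{-2}$.

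When $y^T\Gamma_z^{-1}y\le n^3$, (6) gives $p_{z'}(y)\ge cp_z(y)$ for all $|z'-z|\le n^{-6}R(z)$. Thus
$$p_z(y)\le\frac{Cn^6}{R(z)}\int_Ip_{z'}(y)\,dz' .$$
For fixed $y$, consider the set of $z$ with $|z-x(y)|<n^{-8}R(z)$. On this set $R(z)$ is comparable to $R(x(y))$, so the set has length at most $Cn^{-8}R(x(y))$. Integrating over it and then over $y$, we obtain
$$Q\big(|x(y)-z|<n^{-8}R(z)\big)\le Cn^{-2}.$$
Hence, with probability $1-O(1/n)$, at every step the new entry $\ln(1/|x-z|)$ exceeds the maximum of $\Pi$ and the current entries by at most $8\ln n$.

*Step 3: comparison with designs.* Let $K_t$ be the maximum of $\ln^2n$ and of all entries and values of $\Pi$ up to time $t$. With probability tending to 1, $K_0=\ln^2n$. Given $\rho'>\rho$, fix $q$ with $2V(q+k+\ell+2)\le(\rho')^q$.

Divide all entries by $K_t$. The state at time $t$ can then be built from zero lists by $k+\ell+2$ insertions, each at most 1. By Step 2, these and the next $q$ insertions satisfy the hypothesis of (2) with $\eta=8q/\ln n$. For large $n$ it follows that $K_{t+j}\le(\rho')^qK_t$ for $j\le q$.

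Suppose that the strategy succeeds after $T<n$ evaluations, and treat its output as the next point. Then
$$\ln(1/\varepsilon)\le K_{T+1}\le C(\rho')^T\ln^2n .$$
So $T\ge(1-o(1))\ln\ln(1/\varepsilon)/\ln\rho'$. As $\rho'>\rho$ was arbitrary, (ii) follows.

(iii) For $s=0$ we have $\Pi=\min(\bar a,\bar b)$, where $\bar a=a_1+\dots+a_k+\frac12a_{k+1}$ and $\bar b$ is analogous. By (2), we may allow $\nu_t=\Pi^*_{t-1}$.

Let $\bar a_i$ be the value of $\bar a$ after $i$ insertions into $a$, each equal to the current $\max(1,\bar a)$. These values obey a linear recurrence with positive coefficients and characteristic root $\rho_k$, so $\bar a_i\asymp\rho_k^i$. Similarly $\bar b_j\asymp\rho_\ell^j$. Both sums are monotone in the entries, and hence
$$V(n)\le\max\Big(1,\ \max_{i+j=n}\min(\bar a_i,\bar b_j)\Big).$$
Conversely, always insert $\Pi^*_{t-1}$ into the list with the smaller sum. This produces exactly the values $\bar a_i$ and $\bar b_j$, and their ratio stays bounded above and below. In both bounds, reaching the value $v$ takes $(1/\ln\rho_k+1/\ln\rho_\ell)\ln v+O(1)$ steps. □

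### 4.5 Main Result

**Theorem 1** *Let $\sigma$ be a structure with $m\ge1$ singular points and degrees at most $r$. For every fixed $\delta\in(0,1)$,*
$$\mathrm{comp}_\sigma(\varepsilon,\delta)=(1+o(1))\sum_{i=1}^m n_i(\varepsilon)\qquad(\varepsilon\to0).$$
*More precisely, the following hold for every $\theta>0$.*

(i) *For each $i$ and each $\eta>0$, the probability that an algorithm succeeds while making at most $(1-\theta)n_i(\varepsilon)$ evaluations within distance $\eta$ of $z_i$ tends to zero, uniformly over all algorithms.*

(ii) *The accelerated algorithm, which depends only on $r$, $h$, $\theta$ and $\varepsilon$, satisfies*
$$\limsup_{\varepsilon\to0}\mathrm{Prob}_\sigma\big(\text{it fails or uses more than }(1+\theta)n_\sigma(\varepsilon)\text{ values}\big)\le C(r,m)\sqrt h\,\ln^3(1/h).$$

*Proof:* (i) Divide $[0,1]$ into dyadic intervals of equal length less than $\eta$. If they are short enough, the singular points lie in different intervals with probability as close to 1 as we wish. For each of these finitely many intervals, Propositions 3, 4 and 5 give the local lower bound $n_i(\varepsilon)$. By Lemma 1, events whose $Q$-probability tends to zero also have conditional probability tending to zero under $\mathrm{Prob}_\sigma$.

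(ii) The first stage uses $1/h+1=o(n_\sigma(\varepsilon))$ values. On $\Omega_h$, a jump takes at most $\log_2(1/\varepsilon)+O(1)$ further values. Seams and corners are covered by Propositions 4 and 5, and Proposition 1 bounds the probability that $\Omega_h$ fails.

For small $\eta$, the neighborhoods in (i) are disjoint with probability close to 1, so the lower bounds add. Together with (ii) for small $h$, this gives the formula for the complexity. □

The formula for the complexity remains true under any prior that is absolutely continuous with respect to $\mathrm{Prob}_\sigma$, because all exceptional events above have arbitrarily small probability. In particular, the singular points may have any joint density.

The last statement is uniform in $\varepsilon$ and $\delta$.

**Theorem 2** *Let $m_0\ge1$ and $0<\varepsilon,\delta\le1/2$. For a suitable $h=h(r,m_0,\delta)$, and under every structure with $m\le m_0$ and degrees at most $r$, the basic algorithm succeeds with probability at least $1-\delta$ within*
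$$C(r,m_0)\big(\delta^{-2}\ln^6(2/\delta)+\ln(2/\varepsilon)\big)$$
*evaluations. Any single algorithm that succeeds within $n$ evaluations with probability at least $1-\delta$ under all these structures has $n+1\ge c\,\delta^{-2}$, with an absolute $c>0$.*

*Proof:* In Proposition 1, take $1/h$ to be a large multiple of $\delta^{-2}\ln^6(2/\delta)$, rounded up to a power of two. Each halving step uses a number of values bounded in terms of $r$. The lower bound follows from Proposition 2. □

Thus, in this model, the general regularity detection problem is tractable, and not knowing the degrees costs nothing to leading order as $\varepsilon\to0$.
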